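# Approximation Schemes for Stochastic Knapsack with Response-Dependent Costs and an Exact Budget

Claude

*Autonomous unpublished manuscript*

**Abstract.** An interactive algorithm selects actions one at a time. The random response to each action determines its cost and its value, and the algorithm keeps the value it collects within a budget. With independent responses this is the correlated stochastic knapsack problem. Its best known polynomial-time approximation factor is $2+\epsilon$, and the known polynomial-time approximation schemes (PTASs) exceed the budget. We give a randomized PTAS that uses the exact budget whenever the second-smallest cost ratio is bounded by a constant. This covers all instances with two responses per action, with arbitrary costs, values and probabilities. It also gives a randomized PTAS for the generalized incremental knapsack problem. For arbitrary cost distributions, we give a PTAS with the exact budget when values are fixed and actions can be aborted.

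*Keywords:* interactive algorithms, outcome costs, stochastic knapsack, approximation schemes

## 1. Introduction

In many interactive problems, the price of an action becomes known only after it is taken. A job runs for longer than planned, or a medical test requires an expensive second stage. Sabato [14] studied covering problems with such response-dependent costs. For active learning, she showed that the worst-case guarantee of greedy algorithms is governed by the *second-smallest cost ratio* $r^{[2]}$, which compares the largest cost of an action with its second-smallest cost. This ratio is $1$ for binary responses, a case also treated in [15]. She asked whether non-greedy algorithms can do better, and what can be guaranteed in the average case.

We take up these questions in the basic average-case model, where responses are independent, values are additive, and the expected value collected within a budget is maximized. This is the *stochastic knapsack* problem of Dean, Goemans and Vondrák [7], who gave a $(3+\epsilon)$-approximation for fixed values. The factor was improved to $8/3+\epsilon$ in [4] and to $2+\epsilon$ in [3]. When the response also determines the value, Gupta et al. [10] obtained a constant factor and Ma [13] obtained $2+\epsilon$. For fixed values and actions that can be aborted, Li and Yuan [12] obtained $2+\epsilon$. Recent work studies algorithms with limited adaptivity [2].

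A PTAS is known if the algorithm may spend $1+\epsilon$ times the budget [4, 12]. The extra budget allows costs to be rounded to constantly many values, a setting treated in general in [9]. De [6] avoids extra budget for certain distributions in a different, non-adaptive problem. To our knowledge, no PTAS with the exact budget was known for the adaptive problem, even with two responses per action.

We prove the following results, all with the exact budget and against the optimal adaptive algorithm.

- There is a randomized PTAS whenever $r^{[2]}$ is bounded by a constant (Theorem 4.1). Costs and values may be arbitrarily correlated. The cheapest response of an action may be arbitrarily cheaper than its other responses, and different actions may have unrelated costs.
- As a consequence, the generalized incremental knapsack problem has a randomized PTAS (Corollary 4.2). Faenza, Segev and Zhang [8] gave a $(2+\epsilon)$-approximation and a quasi-polynomial scheme for this problem. Aouad and Segev [1] gave a PTAS for a special case.
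- If values are fixed and actions can be aborted, there is a PTAS for arbitrary cost distributions (Theorem 5.1).

We do not obtain a PTAS for unbounded $r^{[2]}$ without aborts.

The difficulty of the exact budget is that a rare expensive response fits only if the action starts early enough. Actions thus acquire deadlines, at unboundedly many scales. We follow [4, 12] in using a decision tree of constant size whose nodes hold groups of actions, and we separate scales by the shifting technique [11]. Here, however, each node holds a multi-scale scheduling problem. Our main tool is a flow relaxation of this problem, which we round by coupling one random path with a separate random walk for each action.

Section 2 gives definitions. Section 3 reduces to instances in which expensive responses are few. Section 4 proves the main theorem, Section 5 treats aborts, and Section 6 concludes.

## 2. Definitions and Preliminaries

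Let $\mathcal X$ be a set of $n$ actions. Each action has an explicit list of responses with positive rational probabilities, and the responses to different actions are independent. Response $y$ to action $x$ has an integer cost $\mathrm{cost}(x,y)\ge0$ and a rational value $f(x,y)\ge0$. Let $C_x$ and $F_x$ be the random cost and value of $x$.

An interactive algorithm selects distinct actions, and sees each response before its next selection. We call the total cost paid so far the *time*. The value of an action is collected if the time after it is at most the budget $B$. We set $f(x,y)=0$ if $\mathrm{cost}(x,y)>B$, and assume that no action is selected after time $B$. Define
$$R_x(u):=\mathbb E\big[F_x\,\mathbb I[u+C_x\le B]\big],\qquad \rho_x:=R_x(0).$$
The function $R_x$ is non-increasing. A step that selects $x$ at time $u$ has *gain* $R_x(u)$. The *value* of an algorithm is the expected value it collects, which equals its expected total gain. Let $\mathrm{OPT}$ be the largest value of any algorithm.

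Fix a cheapest response of each action $x$, and call its cost $a_x$ the *size* of $x$. Every other response is a *jump*, and $p_x$ is the probability of a jump. If $p_x>0$, let $\phi(x)$ be the smallest cost of a jump. As in [14], $r^{[2]}$ is the least $r\ge 1$ such that $\mathrm{cost}(x,y)\le r\phi(x)$ for all such $x$ and all $y$.

An algorithm *simulates* an action by sampling a response itself and continuing as if it had received it. This forfeits the gain of that action and reduces no other gain. Simulating a prefix of a run gives the following fact.

**Fact 2.1.** Conditioned on any history, the expected gain of the remaining steps is at most $\mathrm{OPT}$.

Throughout, $1/\epsilon\ge10$ and $r\geq r^{[2]}$ are integers, and $O(\epsilon)$ hides an absolute constant. Since $\max_x\rho_x\le\mathrm{OPT}\le n\max_x\rho_x$, we can try $O(\log n)$ scalings of the values and assume $1/2\le\mathrm{OPT}\le1$. For every scaling, our procedures return an algorithm together with a valid lower bound on its value, and we keep the best one. It therefore suffices to obtain value $\mathrm{OPT}-O(\epsilon)$.

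### 2.1 An example

In the *generalized incremental knapsack* problem [8] there are capacities $0<W_1\le\dots\le W_T$, and items $x$ with sizes $a_x\le W_T$ and profits $P_{xt}\ge0$. A solution is a chain $S_1\subseteq\dots\subseteq S_T$ in which $S_t$ has total size at most $W_t$. An item that first appears in $S_t$ earns $P_{xt}$. Equivalently, the items are ordered, and an item that completes at time $c$ earns $\max\{P_{xt}:W_t\ge c\}$, or zero if there is no such $t$.

This is a case of our problem with $r^{[2]}\le3/2$. Let $\hat P_{xt}=\max_{t'\ge t}P_{xt'}$ and $\hat P_{x,T+1}=0$, and put $B=3W_T$ and $\pi=\epsilon/(nT)$. For each $t$ with $W_t\ge a_x$, give $x$ a response with probability $\pi$, cost $B-W_t+a_x$ and value $(\hat P_{xt}-\hat P_{x,t+1})/\pi$. The remaining response has cost $a_x$ and value $0$.

Then $R_x(u)$ is exactly the profit of completing $x$ at time $u+a_x$. Nothing can be gained after a jump, and the probability of any jump is at most $\epsilon$. So the value of an algorithm is between $1-\epsilon$ and $1$ times the expected profit of the order it follows when there are no jumps. The entire instance is encoded in whether jumps fit the budget exactly.

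## 3. Reducing to few jumps

Actions that jump often relative to their value can be replaced by deterministic ones. We state the underlying estimate in a form that also serves Section 5.

An *option* $o$ is a way to perform an action. It has an expected value $\rho_o$, and a random cost $C_o$ with mean $m_o$ and maximum $\bar c_o$. Until Section 5, each action is its own only option. An option is *light* if $\rho_o\bar c_o\le\epsilon^5m_o$. For a given family of light options, let
$$G(\ell):=\max\Big\{\sum_o\rho_o\xi_o\ :\ \xi\ge0,\ \sum_om_o\xi_o\le\ell,\ \sum_{o\text{ of }x}\xi_o\le1\ \text{ for all }x\Big\}.$$

**Lemma 3.1.**
(a) In a run of any algorithm, let $Y$ be the total gain from options in the family, and let $\ell$ be the total cost of those that end within the budget. Then $\mathbb EY\le\mathbb EG(\ell)+4\epsilon$.

(b) For every $\ell\ge0$, a polynomial-time algorithm obtains expected value at least $(1-3\epsilon)G(\ell)-\epsilon^2$ and always spends at most $\ell$.

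*Proof.* (a) Consider an integer $j\le\epsilon^{-2}$ with $G(0)<j\epsilon$. There is $\lambda_j\ge0$ such that
$$\lambda_j\ell+\sum_x\max_{o\text{ of }x}(\rho_o-\lambda_jm_o)^+\le j\epsilon\qquad\text{whenever }G(\ell)<j\epsilon .$$
Indeed, take an optimal dual multiplier at the point where $G$ reaches $j\epsilon$, or take $\lambda_j=0$ if it never does.

Put $\kappa_o=\min(\rho_o/m_o,\lambda_j)$, reading the ratio as $\infty$ if $m_o=0$. Then $\kappa_oC_o\le\epsilon^5$. A selected option gains $\alpha_o\rho_o$, where $\alpha_o\in[0,1]$ is known before its response. The sum $M_j=\sum\alpha_o\kappa_o(m_o-C_o)$ over the selected options is a martingale, so $\mathbb EM_j^2\le\epsilon^5\,\mathbb EY\le\epsilon^5$.

At most one step ends beyond the budget. Hence, if $G(\ell)<j\epsilon$,
$$Y=\sum\alpha_o(\rho_o-\lambda_jm_o)^++\sum\alpha_o\kappa_oC_o+M_j\le j\epsilon+\epsilon^5+M_j .$$
Taking the least such $j$ gives $\min(Y,1/\epsilon)\le G(\ell)+2\epsilon+\max_j|M_j|$, which is trivial if there is no such $j$. Now $\mathbb E\max_j|M_j|\le\epsilon^{3/2}$. Also $\mathbb E(Y-1/\epsilon)^+\le\epsilon$, by Markov's inequality and Fact 2.1.

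(b) The case $\ell=0$ is immediate. Otherwise take an optimal $\xi$ and discard the options with $\bar c_o>\epsilon^3\ell$. Since they are light, this loses at most $\epsilon^2$. Independently for each action, pick its option $o$ with probability $(1-2\epsilon)\xi_o$. Perform the picked options until the time spent exceeds $(1-\epsilon)\ell$.

This spends at most $\ell$. For each action, the total cost of the options picked for the other actions has mean at most $(1-2\epsilon)\ell$ and variance at most $\epsilon^3\ell^2$. So a picked option is performed with probability at least $1-\epsilon$. ∎

Let $K=r/\epsilon^5$. Call an instance *reduced* if $p_x\le K\rho_x$ for all $x$.

**Lemma 3.2.** In polynomial time one can construct a reduced instance with $r^{[2]}\le r$ and optimum at least $\mathrm{OPT}-O(\epsilon)$. Every algorithm for it gives an algorithm for the original instance with at least the same value.

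*Proof.* An action with $p_x>K\rho_x$ has $\rho_x\le\epsilon$. It is light, because $\rho_x\bar c_x\le(p_x/K)\,r\phi(x)\le\epsilon^5m_x$. Sort these actions by decreasing $\rho_x/m_x$. Cut the list into groups with $\sum\rho_x\in[\epsilon,2\epsilon]$, and discard the remainder, which has $\sum\rho_x<\epsilon$.

Replace each group by a deterministic action with cost $\sum m_x$ and value $(1-4\epsilon)\sum\rho_x$. Lemma 3.1(b), applied to the group, implements this action. Rescale the costs and the budget to make the costs integers.

To bound the new optimum, follow an optimal algorithm but simulate the removed actions. Let $\ell$ be the total cost so far of the simulated actions that ended within the budget. Perform the groups in order, each as soon as $\ell$ covers its cost and the costs of the earlier groups. The time never exceeds that of the original run. By the sorting, the performed groups have $\sum\rho_x\ge G(\ell)-2\epsilon$. The claim follows from Lemma 3.1(a). ∎

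**Lemma 3.3.** In a reduced instance with $\mathrm{OPT}\le1$, every algorithm receives at most $J:=2K+r(r+1)+2$ jumps in expectation.

*Proof.* Let $\beta=B/(r+1)$. Assign a step that selects $x$ at time $u$, with $p_x>0$, to the first case that applies.

1. $u+r\phi(x)\le B$. The gain is $\rho_x\ge p_x/K$, so these steps give at most $K$ jumps in expectation.
2. $u+\phi(x)>B$. A jump ends the run, so there is at most one.
3. $B-u\ge\beta$. Then $\phi(x)>\beta/r$, so there are at most $r(r+1)+1$ such jumps.
4. $B-u<\beta$. Then $\phi(x)<\beta$. Consider the algorithm that simulates the run until less than $\beta$ of the budget remains, and performs the rest. It ends each step of this case by time $\beta+r\beta=B$, and so gains $\rho_x$ from it. Its value is at most $1$, so these steps give at most $K$ jumps in expectation. ∎

## 4. An approximation scheme for a bounded second-smallest cost ratio

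**Theorem 4.1.** Fix $r$ and $\epsilon>0$. Given an instance with $r^{[2]}\le r$, one can construct in expected polynomial time a polynomial-time randomized interactive algorithm whose value, with budget $B$, is at least $(1-\epsilon)\mathrm{OPT}$.

All numbers in the input are encoded in binary. With two responses per action we have $r^{[2]}=1$, so no assumption on the costs remains. Section 2.1 gives the following consequence.

**Corollary 4.2.** For every fixed $\epsilon>0$, a solution of generalized incremental knapsack with expected profit at least $1-\epsilon$ times the optimum can be found in expected polynomial time.

Incremental knapsack is strongly NP-hard [5]. Hence the running time cannot also be polynomial in $1/\epsilon$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

By Lemma 3.2, we assume that the instance is reduced and that $\mathrm{OPT}\le1$. Since costs are integers, we replace $B$ by $\lfloor B\rfloor+1/2$ without changing the problem. The following constants depend only on $r$ and $\epsilon$:
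$$D=\frac{1+2J}{\epsilon},\quad \delta=\frac\epsilon D,\quad h=\frac{3D}{\delta},\quad N=\Big(3+\frac1\delta\Big)^{h+1},\quad \eta=\frac{\epsilon}{ND^2},$$
$$k=\frac{16h}{\epsilon^2},\quad \Lambda=\frac{2k}\eta,\quad L=\Lambda^{1/\epsilon},\quad \gamma=\frac{\eta^4}{500N},\quad \theta=\frac{\gamma}{1000NDL^2}.$$

Section 4.1 defines plans, which are the objects we search for. Sections 4.2 and 4.3 show that a structured plan is near-optimal. Sections 4.4 and 4.5 find one.

### 4.1 Plans

A *pair* $(x,t)$ consists of an action $x$ and a time $t$, called its *label*. Its *weight* is $\omega(x,t)=R_x(t)+p_x$. A *schedule* $A$ is a set of pairs with distinct actions, and $R(A)=\sum_{(x,t)\in A}R_x(t)$. A schedule *fits* $[s,e]$ if its actions can be ordered so that, starting at time $s$ and receiving no jumps, each action starts by its label and all end by $e$.

A *plan* is a finite rooted tree. Each node $v$ has a start time $s_v$, which is $0$ at the root. Each internal node $v$ has:

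- a *regular child* $v_0$, and a schedule $A_v$ that fits $[s_v,s_{v_0}]$;
- *jump children* $v_1,\dots,v_m$, with $s_v\le s_{v_1}<\dots<s_{v_m}=\infty$;
- probabilities $q_{v_0},\dots,q_{v_m}$ that sum to $1$.

A jump of cost $c$ by a pair $(x,t)\in A_v$ *leads* to the first jump child whose start time is at least $t+c$. Let $p_{v_j}(x,t)$ be the probability of a jump that leads to $v_j$. We require
$$\sum_{(x,t)\in A_v}p_{v_j}(x,t)\le q_{v_j}\qquad(1\le j\le m).\tag{1}$$
A node may be declared *single* if it has one pair and (1) holds with equality.

Walk down from the root according to $q$. The walk *passes* an internal node that it visits if the node is single or if the walk leaves through the regular child. We require that on every root-to-leaf path, the schedules of the passed nodes have no action in common. The *value* of the plan is $\mathbb E\sum_{v\text{ passed}}R(A_v)$.

**Lemma 4.3.** Every plan gives an efficient algorithm with at least the same value.

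*Proof.* Suppose that at node $v$ we run $A_v$ in its fitting order until the first jump, simulating any action that was already performed. We then move to the child to which the jump leads, or to $v_0$ if there was no jump. Let $\pi_j$ be the probability of moving to $v_j$. By (1), $\pi_j\le q_{v_j}$ for $j\ge1$, so $\pi_0\ge q_{v_0}$.

The algorithm does this with probability $\alpha=q_{v_0}/\pi_0$, where $0/0=1$. With probability $q_{v_j}-\alpha\pi_j$, it instead moves directly to the jump child $v_j$. Its transitions thus follow $q$, and $\alpha=1$ at single nodes. By induction, it reaches each node $v$ by time $s_v$.

If $v$ is passed and $(x,t)\in A_v$, then $x$ was really started by time $t$, at $v$ or earlier. It therefore gained at least $R_x(t)$. No action is counted twice. ∎

### 4.2 Separating the scales

Given a *shift* $d\in\{0,\dots,1/\epsilon-1\}$, the *units* are the numbers $\Lambda^dL^g$ with $g\in\mathbb Z$. Only units between $1/(2kL)$ and $1+\sum_xa_x$ will be assigned to steps, and there are polynomially many of these.

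**Lemma 4.4.** There are a shift and a deterministic algorithm that assigns a unit $w_i$ to each step $i$, before its response, with the following properties. Here $x_i$ is the action of step $i$ and $u_i$ is its start time.

(i) The units are non-decreasing along each run.

(ii) For every unit $w>w_i$, at most $k$ of $x_1,\dots,x_i$ have size above $w/\Lambda$, and the others have total size at most $\eta w/2$.

(iii) $\mathbb E\sum_iR_{x_i}(u_i+5hw_i)\ge(1-3\epsilon)\mathrm{OPT}$.

*Proof.* Precede an optimal algorithm by $k$ fictitious actions of size $1/(2k)$. They take time $1/2$ and change no gain. For each step, let $\nu$ be the largest number such that
$$\sum_z\min(a_z,\nu)\ge k\nu,$$
where $z$ ranges over the actions so far, including the fictitious ones and the current one. Equality holds at $\nu$. Moreover $\nu\ge1/(2k)$, and $\nu$ is non-decreasing along the run. Choose the shift uniformly, and assign to the step the unit $w$ with $w\le\nu<Lw$.

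Mark each action, real or fictitious, independently with probability $\epsilon$. Let $Z$ be the sum of $\min(a_z,\nu)$ over the marked actions before the step. Perform the step if its action is real and unmarked, $\nu<Lw/\Lambda$, and $Z\ge\epsilon k\nu/2$. Otherwise simulate it.

The run being followed is independent of the marks and the shift. Given the run, a real action is marked with probability $\epsilon$, and the condition on $\nu$ fails with probability $\epsilon$. The variable $Z$ has mean at least $\epsilon(k-1)\nu$ and variance at most $\epsilon k\nu^2$. So the last condition fails with probability at most $16/(\epsilon k)\le\epsilon$.

A performed step starts at least $Z\ge5hw$ earlier than in the followed run. This gives (iii). For a performed step and any larger unit $w'$, we have $w'/\Lambda>\nu$. Hence $\sum_z\min(a_z,w'/\Lambda)\le kw'/\Lambda=\eta w'/2$, which gives (ii).

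Finally, fix the shift, the marks and the simulated responses so as to maximize the expectation in (iii). ∎

### 4.3 A near-optimal plan of constant size

The steps that share a unit have a short description. A *frame* consists of a start time $s$, a unit $w$ and a word. An action is *small* for the frame if its size is at most $\theta w$. The letters of the word are at most $L$ *ticks*, each of size $w$, and at most $L/\theta$ distinct actions that are not small.

*Position* $j\ge0$ lies after the first $j$ letters. Let $\tau_j$ be the number of ticks among these letters. The label of the position is
$$t_j=s+3w+(\text{total size of the first }j\text{ letters}).$$
The last label is the *end* of the frame. An action in the word occupies the position just before it.

A *filling* of the frame is a vector $\xi(x,j)\ge0$ satisfying two conditions. If $x$ is not small, then $\xi(x,j)$ is $1$ when $x$ occupies position $j$ and $0$ otherwise. For the small actions,
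$$\sum_{x\text{ small}}\ \sum_{j'\le j}a_x\,\xi(x,j')\le(\tau_j+1)w\qquad\text{for all }j.\tag{2}$$

The labels leave spare time. Take any subset of the actions in the word, and place small actions at positions so that
$$\text{the small actions at positions up to }j\text{ have total size at most }(\tau_j+2)w,\quad\text{for all }j.\tag{3}$$
Add *opening* actions with total size at most $w$ and labels at least $s+w$. The resulting schedule fits between the start and the end of the frame: run the opening actions first, and then the others in order of position.

Let $\Omega$ be the set of sums of at most $h(k+L/\theta+L+5)$ terms, each of which is a cost in the input or a unit in the range above. It has polynomial size.

**Lemma 4.5.** There is a plan with at most $N$ nodes and value at least $\mathrm{OPT}-O(\epsilon)$, with the following properties.

(a) Each $A_v$ is given by integral fillings of successive frames with strictly increasing units. All finite start times and all labels lie in $\Omega$.

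(b) The schedule $A_v$, together with the schedules passed on the way to $v$, has weight at most $D$. These steps, with their units, lie on one run of the algorithm of Lemma 4.4.

(c) The action of a single node has $p_x>\delta$. At every other internal node, $q_{v_0}\ge1-\delta$.

*Proof.* **Blocks.** Take the algorithm of Lemma 4.4. Stop it after $D$ jumps, or before a step that would make $\sum_i\omega(x_i,u_i)$ exceed $D$. By Lemma 3.3, this happens with probability at most $(1+2J)/D=\epsilon$. By Fact 2.1, it loses at most $\epsilon$.

Partition the decision tree into blocks, starting at the root. If the first action has $p_x>\delta$, it forms a single block. Otherwise, the block is the longest initial part of the no-jump path with $\sum p_x\le\delta$. A new block starts after each block and after each jump. Two consecutive blocks on a no-jump path have $\sum p_x>\delta$. So a run meets at most $2D/\delta+2(D+1)\le h$ blocks.

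**Labels.** Suppose block $v$ has been given a start time $s_v$, with $s_v=0$ at the root. Split it into *segments* of equal unit. Give the segment with unit $w$ a frame that starts at
$$s_v+w+\sum\{a_x:\ x\text{ lies in an earlier segment of }v,\ a_x>w/\Lambda\}.$$
Scan the segment in order. Append each action that is not small to the word. Put each small action at the current position, first appending a tick if (2) would otherwise fail. Lemma 4.4(ii), applied with the unit $Lw$, gives the required bounds on the numbers of letters.

The total size of the ticks never exceeds that of the small actions scanned so far. So each label is at most $s_v+5w$ plus the total size of the earlier actions in the block. Likewise, the frame ends by $s_v+4w$ plus the total size of the block up to the end of the segment. If the next segment has unit $w'$, then $4w+\eta w'/2\le w'$. By Lemma 4.4(ii), its frame therefore starts no earlier than this end.

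Give the next block on the no-jump path the end of the last frame as its start time. After a jump of cost $c$ by a pair $(x,t)$, give the next block the start time $t+c$. By induction on the blocks, all these times lie in $\Omega$, and the label of step $i$ lies in $[u_i,u_i+5hw_i]$.

Let $V(v)\in[0,1]$ be the expected sum of $R_x(t)$ over the steps from the start of block $v$ onward, where $t$ is the label of the step. By Lemma 4.4(iii), $V(\text{root})\ge\mathrm{OPT}-4\epsilon$.

**Children.** The nodes of the plan are blocks, and its leaves are points where the algorithm stops. The regular child of $v$ is its no-jump successor.

Group the successors $v'$ that follow a jump in $v$ into classes according to $\lfloor V(v')/\delta\rfloor$. From each class choose a member with the latest start time. Discard a chosen member if another one has a higher class and starts no earlier. The remaining members, together with a leaf at time $\infty$, are the jump children of $v$. Their classes decrease as their start times increase. So a jump whose true successor is $v'$ leads to a child with $V$-value at least $V(v')-\delta$.

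Define $q$ by equality in (1), and continue recursively. The tree has at most $N$ nodes. Properties (a)–(c) hold, and (b) shows that passed schedules are disjoint.

**Value.** Let $p(v)$ be the sum of $p_x$ over $A_v$. The true probability of a first jump that leads to $v_j$ is at most $q_{v_j}$. The true probability of no jump is at most $q_{v_0}+\delta p(v)$. Thus
$$V(v)\le R(A_v)+\sum_jq_{v_j}V(v_j)+2\delta p(v).$$
On any walk, the passed nodes have $\sum p(v)\le D$. There are at most $D+1$ other internal nodes on the walk, each with $p(v)\le\delta$. Hence
$$V(\text{root})\le\mathbb E\sum_{v\text{ visited}}R(A_v)+4\delta D.$$
A visited internal node is passed with probability at least $1-\delta$, and $\delta D=\epsilon$. ∎

### 4.4 Scheduling across many scales

A node may contain too many frames to enumerate. We handle a long sequence of frames by a linear program.

Fix an interval $[s_0,e_0]$ and a first unit $w_0$. A *state* is a triple $\sigma=(s,w,H)$, where $s\in\Omega$, $w$ is a unit, and $H$ is a set of at most $k$ actions. The source is $(s_0,w_0,\emptyset)$, and there is one additional sink. An edge out of $(s,w,H)$ carries a frame with start time $s$ and unit $w$. It may enter any state with a larger unit whose time is at least the end of the frame. It may enter the sink if the frame ends by $e_0$. This graph is acyclic and has polynomial size.

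The *flow program* has a unit flow $\mu$ from the source to the sink, and a vector $\xi_e$ for each edge $e$, which must be $\mu(e)$ times a filling of its frame. It also has flows $\mu_x$, which represent the event that $x$ is still unused. They satisfy
$$\sum_j\xi_e(x,j)\le\mu_x(e)\le\mu(e).$$
Write $\mu(\sigma)$ and $\mu_x(\sigma)$ for the flows out of a state. We require $\mu_x(\sigma)=1$ at the source. At every other state we require
$$\mu_x(\sigma)=\sum_{e\text{ into }\sigma}\Big(\mu_x(e)-\sum_j\xi_e(x,j)\Big).$$
Finally, at every state $\sigma=(s,w,H)$ we require
$$\mu_x(\sigma)=0\ \text{ for }x\in H,\qquad \sum_{x\notin H}a_x\big(\mu(\sigma)-\mu_x(\sigma)\big)\le\frac{\eta w}{2}\,\mu(\sigma).\tag{4}$$
All these constraints are linear. Let $\xi(x,t)$ be the sum of $\xi_e(x,j)$ over all edges and positions with label $t$.

Any sequence of consecutive frames in a node of Lemma 4.5 gives an integral solution. At each state, take $H$ to be the earlier actions of the sequence with size above $w/\Lambda$. Then (4) follows from Lemma 4.4(ii).

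**Lemma 4.6.** Consider a solution of the flow program with $\sum\xi(x,t)\omega(x,t)\le\gamma$, supported on pairs of weight at most $\gamma$. In expected polynomial time one can sample a schedule $S$ such that:

(a) $(1-3\eta)\,\xi(x,t)\le\Pr[(x,t)\in S]\le\xi(x,t)$ for every pair;

(b) $S$ has weight at most $2\gamma/\eta$;

(c) $S$ fits $[s_0,e_0]$, even after adding further actions with total size at most $w_0$ and labels at least $s_0+w_0$.

*Proof.* Sample a *main path* from the source, leaving each state $\sigma$ by edge $e$ with probability $\mu(e)/\mu(\sigma)$.

Each action $x$ has its own *walk* from the source. It leaves $\sigma$ by $e$ with probability $\mu_x(e)/\mu_x(\sigma)$, and then stops at position $j$ of $e$ with probability $\xi_e(x,j)/\mu_x(e)$. By flow conservation, the overall probability of stopping there is $\xi_e(x,j)$.

**Coupling.** Put $U_x(\sigma)=1-\mu_x(\sigma)/\mu(\sigma)$. We generate the walks independently given the main path. Each walk starts *attached*. Suppose the walk of $x$ is attached at $\sigma$.

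- If the sum of $U_x$ over the states it has visited, including $\sigma$, exceeds $\eta$, it is *released* at $\sigma$.
- Otherwise, it follows the next edge $e$ of the main path with probability $\mu_x(e)/\mu(e)$. If it does not follow, it is *lost*.

A released or lost walk continues from $\sigma$ by its own law, independently of the main path.

In the second case, the probability of following a given edge $e$ is
$$\frac{\mu(e)}{\mu(\sigma)}\cdot\frac{\mu_x(e)}{\mu(e)}=\big(1-U_x(\sigma)\big)\frac{\mu_x(e)}{\mu_x(\sigma)}.$$
So the walk is lost at $\sigma$ with probability $U_x(\sigma)$, and its next edge has the correct law independently of this event. Hence every walk has its prescribed distribution. Moreover, conditioned on its entire trajectory, it is lost with probability at most $\eta$.

**Placement.** If the walk of $x$ is not lost and stops at a position with label $t$, select the pair $(x,t)$. If it was still attached, place $x$ at that position. If it was released at $\sigma$, make $x$ an opening action of the main path's frame out of $\sigma$. Its label is late enough, since times increase along edges.

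Let $\sigma$ have unit $w$. An action released at $\sigma$ has $\mu_x(\sigma')>0$ at every state $\sigma'$ of the main path up to $\sigma$, so it lies in none of their sets $H$. By (4), the total size of these actions is at most
$$\frac1\eta\sum_{\sigma'}\ \sum_{x\notin H(\sigma')}a_xU_x(\sigma')\le\frac12\sum_{\sigma'}w(\sigma')\le w,$$
because the units grow geometrically. No action is released at the source, so the opening of the first frame remains available for (c).

Now delete all small actions at positions where the bound in (3) fails. The remaining actions satisfy (3), which proves (c).

Given the main path, the actions are independent, and $x$ is placed at position $j$ of $e$ with probability at most $\xi_e(x,j)/\mu(e)$. So the load in (3) has mean at most $(\tau_j+1)w$ and variance at most $\theta(L+1)w^2$. A placed action is deleted only if the load of the other actions exceeds its mean by $w/2$. This has probability at most $4\theta(L+1)\le\eta$. The resulting schedule $S'$ therefore contains each pair with probability between $(1-2\eta)\xi(x,t)$ and $\xi(x,t)$.

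**Weight.** Split $S'$ greedily into $Q\ge1$ pieces of weight at most $2\gamma/\eta$, all but one of weight at least $\gamma/\eta$. Since $S'$ has expected weight at most $\gamma$, we have $\mathbb EQ\le1+\eta$. With probability $Q/(n+1)$, output a uniformly random piece. Otherwise start again.

This divides the probability of each pair by $\mathbb EQ$, and takes at most $n+1$ trials in expectation. Property (c) is inherited by subsets. ∎

### 4.5 Finding a plan

We enumerate a constant amount of information about the plan, and find the rest by linear programming. Call a pair *heavy* if its weight exceeds $\gamma$. A *skeleton* specifies a shift and the following data.

- A tree with at most $N$ nodes, with start times in $\Omega\cup\{\infty\}$ ordered as in a plan, and its single nodes with their pairs and exact probabilities. At every other internal node, the probabilities of the jump children are multiples of $\eta$ with sum at most $1/2$.
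- For each internal node $v$, a list of *parts*, which occupy successive subintervals of $[s_v,s_{v_0}]$ with endpoints in $\Omega$. A *fixed part* is a frame. A *free part* $P$ consists of an interval, a first unit, and a set $H_P$ of at most $k$ actions. A single node has one fixed part, which holds only its pair.
- For each node, at most $D/\gamma$ heavy pairs, with their positions in fixed parts.

The *predecessors* of a part of $v$ are the earlier parts of $v$ and the parts of the nodes passed on the way to $v$. A part and its predecessors form a *chain*. We allow at most $7D/\gamma$ parts in a chain. There are polynomially many skeletons. Note that the labels of a free part are no larger than the labels of later parts in its chain.

The linear program of a skeleton has a filling for each fixed part and a copy of the flow program for each free part. Let $\xi_P(x,t)$ be the amount of the pair $(x,t)$ in part $P$, and let $\xi_P(x)=\sum_t\xi_P(x,t)$. Let $z_P(x)$ be the sum of $\xi_{P'}(x)$ over the predecessors $P'$ of $P$, and let $z'_P(x)$ be this sum over the free predecessors. We add the following constraints.

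1. $z_P(x)+\xi_P(x)\le1$ for all $P$ and $x$.
2. Each chain has fractional weight at most $D$, and each free part has fractional weight at most $\gamma$.
3. The listed heavy pairs have amount $1$ at their positions. All other amounts of heavy pairs are $0$.
4. The fractional schedule of each node satisfies (1).
5. For a free part $P$ with first unit $w$, we have $\xi_P(x)=0$ for $x\in H_P$, and $\sum_{x\notin H_P}a_xz_P(x)\le\eta w/2$.
6. For a fixed part $P$ with unit $w$, we have $\sum_{x\text{ small}}a_xz'_P(x)\le w/2$.

The objective is the value of the plan, computed with fractional schedules. It is linear because $q$ is fixed.

**Lemma 4.7.** The program of some skeleton has value at least $\mathrm{OPT}-O(\epsilon)$.

*Proof.* Take the plan of Lemma 4.5. At non-single nodes, round the probabilities of the jump children up to multiples of $\eta$. This changes the walk with probability at most $\eta N$, and so loses at most $\eta ND\le\epsilon$.

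In each node, let the fixed parts be the first frame, the last frame, and all frames of weight above $\gamma/2$. Group each remaining run of frames greedily into free parts of weight at most $\gamma$, all but the last of weight at least $\gamma/2$. A chain then has at most $6D/\gamma+4h\le7D/\gamma$ parts. The plan gives an integral solution that satisfies constraints 1–4.

A free part never contains the first frame of its node. So all its predecessors have units smaller than its first unit $w$. Let $H_P$ consist of their actions with size above $w/\Lambda$. Constraint 5 follows from Lemma 4.4(ii).

A free part never contains the last frame of its node either. So the free predecessors of a fixed part have strictly smaller units than it does. Since $\theta\le1/\Lambda$, constraint 6 also follows from Lemma 4.4(ii). ∎

**Lemma 4.8.** From a solution of value $Z$ to the program of any skeleton, a plan of value at least $Z-10\epsilon$ can be found in expected polynomial time.

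*Proof.* For each free part $P$, independently sample a schedule $S_P$ by Lemma 4.6. Call $x$ *new* at $P$ if $P$ is free and $z_P(x)<\eta$. Process the parts from the root down. A part $P$ may claim an action $x$ only if no predecessor has claimed it, and it does so as follows.

- If $x$ is new, $P$ claims the pair of $x$ in $S_P$, if there is one.
- Otherwise, $P$ claims $(x,t)$ with probability $\xi_P(x,t)/(1-z_P(x))$, using independent randomness for each $x$ and $P$.

Let $A_v$ consist of the pairs claimed by the parts of $v$. Passed schedules are then disjoint.

**Probabilities.** Let $\Delta$ be $z_P(x)$ minus the probability that a predecessor of $P$ claims $x$. We check by induction along the chain that $\Delta\ge0$.

If $x$ is new, then $S_P$ is independent of the earlier claims, which have probability less than $\eta$. So $(x,t)$ is claimed with probability between $(1-4\eta)\xi_P(x,t)$ and $\xi_P(x,t)$. The shortfall is added to $\Delta$.

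Otherwise, $(x,t)$ is claimed with probability $\xi_P(x,t)\big(1+\Delta/(1-z_P(x))\big)$. By constraint 1, the total surplus over all $t$ is at most $\Delta$, and it is subtracted from $\Delta$. Thus every surplus is matched by an earlier shortfall of the same action in a free part.

**Fitting.** In a free part with first unit $w$, the claimed actions that are not new have total size at most $w/2$, by constraint 5. So the claimed schedule fits, by Lemma 4.6(c).

For a fixed part, repeat the process with the same random choices but with every $S_P$ replaced by the empty set. This can only add claims at the fixed part, and it makes the actions independent. The surplus of $x$ is now at most $z'_P(x)$. By constraint 6, the load in (3) has mean at most $(\tau_j+3/2)w$ and variance at most $\theta(L+2)w^2$.

It suffices to check (3) at the last position with each tick count. By Chebyshev's inequality, the probability that (3) fails in some fixed part is at most
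$$\frac{7ND}\gamma\,(L+1)\cdot4\theta(L+2)\le\frac14 .$$

**Concentration.** Fix a node $v$, and let $\psi(x,t)$ be either $R_x(t)$ or one of the functions $p_{v_j}(x,t)$. Put $X=\sum_{(x,t)\in A_v}\psi(x,t)$. There are at most $2N$ such sums.

We have $0\le\psi\le\omega$, and $\omega$ is non-increasing in the label. The shortfalls along a chain have total weight at most $4\eta D$, and therefore so do the surpluses. So $\mathbb EX$ is within $4\eta D$ of the corresponding fractional sum.

We use the Efron–Stein inequality [16]: if $X$ is a function of independent inputs and $X^{(i)}$ is obtained by resampling input $i$, then $\operatorname{Var}X\le\frac12\sum_i\mathbb E(X-X^{(i)})^2$. Here the inputs are the schedules $S_P$ on the chain ending in $v$, and the random choices of each action.

Resampling $S_P$ affects only the actions in the two samples. Each such action changes $X$ by at most its largest weight in these samples, since its labels in later parts are no smaller. So $X$ changes by at most $4\gamma/\eta$. An action with a listed heavy pair on the chain contributes a constant to $X$, and every other action contributes at most $\gamma$. Therefore
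$$\operatorname{Var}X\le\frac12\cdot\frac{7D}\gamma\Big(\frac{4\gamma}\eta\Big)^2+\gamma\,\mathbb EX\le\frac{58D\gamma}{\eta^2}.$$
By Chebyshev's inequality and the choice of $\gamma$, with probability at least $3/4$ all these sums are within $5\eta D$ of their fractional values.

**The plan.** Repeat the rounding until (3) and these bounds all hold. Each trial succeeds with probability at least $1/2$. At each non-single node, add $5\eta D$ to the probability of each jump child, taking it from the regular child. Now (1) holds, so we have a plan.

The change in $q$ alters the walk with probability at most $5\eta DN$, and the fractional gain of any walk is at most $D$. The rounding loses at most $5\eta D$ per node. The total loss is at most $5\eta D^2N+5\eta DN\le10\epsilon$. ∎

*Proof of Theorem 4.1.* Construct the reduced instance of Lemma 3.2. Enumerate the skeletons, solve their programs, and keep a solution of largest value. By Lemma 4.7, this value is at least $\mathrm{OPT}-O(\epsilon)$. Lemma 4.8 turns the solution into a plan. Lemmas 4.3 and 3.2 turn the plan into an algorithm for the original instance, with value at least $\mathrm{OPT}-O(\epsilon)$ and budget $B$. Since the original optimum is at least $1/2$, rescaling $\epsilon$ completes the proof. ∎

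## 5. An approximation scheme for actions that can be aborted

Suppose now that each action has a fixed value $f_x$ and can be aborted. On selecting $x$, the algorithm names a limit $b$. It pays $\min(C_x,b)$, and it earns $f_x$ if $C_x\le b$ and the action ends within the budget. An aborted action cannot be selected again. This is the cancellation model of [12]. Here $\mathrm{OPT}$ is the optimum over algorithms that may abort.

**Theorem 5.1.** With fixed values and aborts, there is a PTAS with budget $B$ for arbitrary cost distributions.

*Proof.* The options are the pairs $o=(x,b)$, with $\rho_o=f_x\Pr[C_x\le b]$. We may assume that an optimal algorithm only uses limits that are possible costs of $x$ and do not exceed the remaining budget.

Lower each limit $b$ to the least $b'$ with $\Pr[C_x\le b']\ge(1-\epsilon)\Pr[C_x\le b]$, and simulate the rest of the attempt. This loses at most $\epsilon$. Since $\Pr[C_x\ge b']\ge\epsilon$, every option now used has $\bar c_o\le m_o/\epsilon$.

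Put $\beta_i=\epsilon^{6i}$. For some $i\in\{0,\dots,1/\epsilon-1\}$, the options with $\rho_o\in(\beta_{i+1},\beta_i]$ contribute at most $\epsilon$ to the value. The options with $\rho_o\le\beta_{i+1}$ and $\bar c_o\le m_o/\epsilon$ are light. Define $G$ for this family.

Let $M=1/(\epsilon\beta_i)$. The algorithm uses more than $M$ options with $\rho_o>\beta_i$ with probability at most $\epsilon$. Perform only the first $M$ of these, and simulate all other options. The unspent budget is then at least the total simulated cost of the light options. By Fact 2.1 and Lemma 3.1(a), some decision tree of depth at most $M$, whose limits always fit the remaining budget, satisfies
$$\mathbb E\big[\text{gain}+G(\text{unspent budget})\big]\ge\mathrm{OPT}-O(\epsilon).$$

For each $i$, a tree that maximizes the left-hand side can be found in polynomial time by backward induction, since $M$ is constant. Run this tree, and then apply Lemma 3.1(b) to the unused actions and the unspent budget. Removing at most $M$ actions lowers $G$ by at most $M\beta_{i+1}=\epsilon^5$. The value obtained is therefore at least $\mathrm{OPT}-O(\epsilon)$. ∎

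## 6. Conclusions

With independent responses and additive values, a bounded second-smallest cost ratio allows the optimal interactive algorithm to be approximated arbitrarily well in polynomial time, with no extra budget. For fixed values, the right to abort removes the need for any condition on the costs.

The main remaining question is whether a PTAS exists for unbounded $r^{[2]}$ without aborts. Our proof uses the bound on $r^{[2]}$ only in Section 3. Without it, an action can have both a frequently random small cost and a rare large cost that gives it a deadline, and it can then no longer be replaced by a deterministic action. The exponent of our running time also grows very quickly with $r$ and $1/\epsilon$, and it would be valuable to reduce it.
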